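\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathcal G}
\newcommand{\En}{\mathcal E}
\newcommand{\Ham}{\mathcal H}
\newcommand{\St}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbf E}
\renewcommand{\Pr}{\mathbf P}
\newcommand{\eps}{\varepsilon}
\newcommand{\sa}{\mathsf a}
\newcommand{\sbb}{\mathsf b}
\newcommand{\scc}{\mathsf c}
\newcommand{\sv}{\mathsf v}
\newcommand{\sd}{\mathsf d}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\title{The Exact Inferential Guarantee of Edge Differential Privacy\\ in Dense Exponential Random Graphs}
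\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much can a release satisfying $\eps$--edge differential privacy (DP) reveal about one edge of a dependent network? For exponential random graph models (ERGMs), Hehir, Niu, and Slavkovi\'c bound the Pufferfish parameter by $\eps+\alpha$, where $\alpha$ does not shrink with $\eps$. A formula of Ghosh and Kleinberg gives the optimal parameter when the edges are positively affiliated. We find the optimal parameter, up to $o(1)$ as the network grows, for every dense ERGM built from subgraph densities. The coefficients may have any sign and size, and the formula holds for all but countably many $\eps$. It shows that every such model other than Erd\H os--R\'enyi leaks strictly more than $\eps$. It also gives an explicit optimal constant for small budgets in nondegenerate models, and a closed form for concave star models, whose leakage is at most $4\eps$ however strong the dependence.
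\end{abstract}

\section{Introduction}

Edge differential privacy limits the effect of any one edge on a data release. It is often read as a limit on what the release reveals about that edge. \citet{hehir} show that this reading is correct for independent edges and can fail badly otherwise. For an exponential random graph model (ERGM), they prove that an $\eps$--edge DP release moves the log-odds of an edge by at most $\eps+\alpha$. Here $\alpha$ is the largest gap, over all graphs, between the edge's conditional and marginal log-odds.

That bound charges for every possible graph, including graphs that no private release could make plausible to the adversary. It therefore stays bounded away from zero even as the release becomes pure noise. To find the true guarantee, we need to know which networks a private release can make plausible.

We answer this question for dense ERGMs. The plausible states are those whose free energy cannot be raised by more than $\eps$ per edited edge. The condition has to be imposed twice: on the network as a whole, and then on the neighborhoods of the two endpoints of the secret edge. Restricting the supremum that defines $\alpha$ to these states gives matching upper and lower bounds (Theorem~\ref{thm:main}). No assumption is made on the signs of the coefficients, the strength of dependence, or the number of phases.

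\textbf{Related Work.} We use the Pufferfish framework of \citet{kifer}. Apart from \citet{hehir}, the closest work is \citet{ghosh}, from which we take the view of a private release as a perturbation of a spin system. Their Theorem~3.4 shows that a noisy sum is the worst mechanism for positively affiliated data, and gives an exact formula for its leakage. This covers ERGMs whose dependence coefficients are all nonnegative. For other data, their Theorem~4.2 gives the upper bound $2\eps/\delta$ when an influence matrix has row sums at most $1-\delta$. Further sufficient conditions come from the Wasserstein and Markov quilt mechanisms of \citet{song} and the influence curves of \citet{bai}. To our knowledge, the optimal guarantee was not known even for the two-star or triangle model with a negative coefficient.

Our analysis builds on the variational theory of dense ERGMs of \citet{cd}, which rests on \citet{cv}. That theory handles perturbations that are continuous in the cut metric. The log-likelihood of a private release is only Lipschitz in edit distance, so the posterior need not be a model of that kind. We handle such posteriors by randomly editing the graph. The identity used for this is a change of measure of the type familiar from fluctuation relations \citep{crooks}. The condition that emerges is the one in the variational principle of \citet{ekeland}.

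\textbf{Outline.} Section~\ref{sec:review} recalls the privacy definitions and the bound to be improved. Section~\ref{sec:dense} introduces dense ERGMs and their stable states. Section~\ref{sec:exact} gives the main theorem and its applications. Section~\ref{sec:discussion} discusses limitations. All proofs are in the appendix.

\textbf{Notation.} $\G_n$ is the set of simple graphs on $[n]$, each identified with its edge set, and $\triangle$ is symmetric difference. For bit strings, $|x-x'|$ is Hamming distance, and ``Lipschitz'' refers to this distance unless stated otherwise. We write $\sigma(t)=e^t/(1+e^t)$ and $\logit=\sigma^{-1}$. Shannon entropy, in natural units, is $h$. A \emph{graphon} is a symmetric measurable function $W:[0,1]^2\to[0,1]$, and $W_g$ is the step graphon of a (possibly weighted) graph $g$. The density of a graph $H$ is $t(H,W)=\int\prod_{ab\in E(H)}W(s_a,s_b)\,ds$. The cut norm is $\|U\|_\square=\sup_{A,B}|\int_{A\times B}U|$.

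\section{Review of Edge Privacy in Pufferfish}
\label{sec:review}

\begin{definition}[Edge DP, \citealp{dwork,hay}]
A randomized algorithm $\M$ on $\G_n$ is \textbf{$\eps$--edge DP} if $\Pr(\M(g)\in R)\le e^\eps\,\Pr(\M(g')\in R)$ for every event $R$ and all $g,g'$ with $|g\triangle g'|=1$.
\end{definition}

Adding $\delta$ to the right side gives $(\eps,\delta)$--edge DP. Requiring the original inequality whenever all edges of $g\triangle g'$ share a vertex gives $\eps$--node DP.

\begin{definition}[Pufferfish for edge secrets, \citealp{kifer}]
Let $G\sim\Pr_n$, a distribution with full support on $\G_n$. We say $\M$ is \textbf{$\ell$--Pufferfish} if
\[
\left|\log\frac{\Pr_n(\M(G)\in R\mid\{i,j\}\in G)}{\Pr_n(\M(G)\in R\mid\{i,j\}\notin G)}\right|\le\ell
\]
for all pairs $\{i,j\}$ and all events $R$ of positive probability. The \textbf{leakage} $L_n(\eps)$ is the least $\ell$ such that every $\eps$--edge DP algorithm is $\ell$--Pufferfish.
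\end{definition}

Equivalently, $e^{L_n(\eps)}$ is the supremum of power divided by level, over tests of one edge based on an $\eps$--edge DP release. For $\Pr_n(g)\propto e^{\Ham(g)}$, write
\[
\Delta(g,i,j)=\Ham(g\cup\{i,j\})-\Ham(g\setminus\{i,j\})
\]
for the log-odds of an edge given the rest of the graph.

\begin{theorem}[\citealp{hehir}, Theorem~9 and Corollary~11]
\label{thm:old}
If the edges are independent, then $L_n(\eps)=\eps$. For any ERGM,
\[
L_n(\eps)\le\eps+\sup_{g,i,j}\big|\Delta(g,i,j)-\logit\Pr_n(\{i,j\}\in G)\big| .
\]
\end{theorem}

\section{The Case of Dense Exponential Random Graphs}
\label{sec:dense}

Fix pairwise non-isomorphic simple graphs $H_1,\dots,H_m$ without isolated vertices, where $H_1$ is a single edge. Fix any $\beta\in\R^m$. From now on,
\begin{equation}
\label{eq:model}
\Pr_n(g)\propto e^{\Ham(g)},\qquad \Ham(g)=\frac{n^2}{2}\,T(W_g),\qquad T(W)=\sum_{k=1}^m\beta_k\,t(H_k,W).
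\end{equation}
This is the model of \citet{cd}, scaled so that $\beta_1$ multiplies the edge count. Let $\lambda_n=\logit\Pr_n(\{i,j\}\in G)$, which is the same for all pairs. Both $\Delta$ and $\lambda_n$ are bounded uniformly in $n$.

\subsection{Describing the Network around an Edge}

A graphon does not determine $\Delta(g,i,j)$, because it does not see the $O(n)$ edges at $i$ and $j$. We record these separately. A \emph{profile} $q$ assigns to each $s\in[0,1]$, measurably, a probability distribution $q(s)$ on $\{0,1\}^2$. It describes how a vertex at position $s$ is joined to the two endpoints. For $J\subseteq\{1,2\}$, put $q^J(s)=\Ex_{\xi\sim q(s)}\prod_{i\in J}\xi_i$, and abbreviate $q^{\{i\}}$ to $q^i$.

The copies of $H_k$ that pass through one endpoint give the energy of a profile:
\begin{gather*}
T_W(q)=\Psi(W,q^1)+\Psi(W,q^2),\\
\Psi(W,r)=\frac12\sum_k\beta_k\sum_{a\in V(H_k)}\int\prod_{b\sim a}r(s_b)\prod_{bb'\in E(H_k-a)}W(s_b,s_{b'})\,ds .
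\end{gather*}
The copies that pass through the edge itself give the limiting form of $\Delta$:
\[
D(W,q)=\frac12\sum_k\beta_k\sum_{(a_1,a_2):\,a_1\sim a_2}\int\prod_{b\ne a_1,a_2}q^{\{i:\,b\sim a_i\}}(s_b)\prod_{bb'\in E(H_k-a_1-a_2)}W(s_b,s_{b'})\,ds .
\]
Here $\sim$ is adjacency in $H_k$, and the pairs $(a_1,a_2)$ are ordered.

\begin{example}
If $m=2$ and $H_2$ is a triangle, then $\Psi(W,r)=\beta_1\int r+\frac32\beta_2\iint r(s)W(s,s')r(s')$ and $D(W,q)=\beta_1+3\beta_2\int q^{\{1,2\}}$. The last integral is the fraction of vertices adjacent to both endpoints.
\end{example}

\subsection{Stable States}

Graphons and profiles can be treated together. Each is a \emph{field} $u$, assigning to every point of a space $\Omega$ a distribution on a set $S$. For graphons, $\Omega=[0,1]^2$ and $S=\{0,1\}$, with a Bernoulli law identified with its mean. For profiles, $\Omega=[0,1]$ and $S=\{0,1\}^2$. Put
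\[
\Ent(u)=\int_\Omega h(u(\omega))\,d\omega,\qquad \sd(u,u')=\int_\Omega\mathsf w(u(\omega),u'(\omega))\,d\omega ,
\]
where $\mathsf w$ is the least expected Hamming distance under a coupling. For graphons, $\sd$ is the $L^1$ distance.

\begin{definition}[Stability]
Let $\eps\ge0$. A field $u$ is \textbf{$\eps$--stable} for an energy $\En$ if
\[
\En(u')+\Ent(u')\le\En(u)+\Ent(u)+\eps\,\sd(u,u')
\]
for every field $u'$ of the same kind. Let $\St_\eps$ be the set of pairs $(W,q)$ such that $W$ is $\eps$--stable for $T$ and $q$ is $\eps$--stable for $T_W$. Let $D^+(\eps)$ and $D^-(\eps)$ be the supremum and infimum of $D$ on $\St_\eps$.
\end{definition}

The sets $\St_\eps$ are nonempty and grow with $\eps$. The $0$--stable graphons are the maximizers of the free energy $F=T+\Ent$, which describe typical samples from the model \citep[Theorem~3.2]{cd}.

\section{Exact Privacy through Stability}
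\label{sec:exact}

Our main result replaces the supremum over all graphs in Theorem~\ref{thm:old} by
\[
\alpha_n(\eps)=\sup_{(W,q)\in\St_\eps}|D(W,q)-\lambda_n|=\max\{D^+(\eps)-\lambda_n,\ \lambda_n-D^-(\eps)\}.
\]
We write $\alpha_n(\eps-)$ for its left limit.

\begin{theorem}
\label{thm:main}
For every model \eqref{eq:model} and every $\eps>0$, as $n\to\infty$,
\[
\eps+\alpha_n(\eps-)-o(1)\ \le\ L_n(\eps)\ \le\ \eps+\alpha_n(\eps)+o(1).
\]
The functions $D^\pm$ are monotone and right-continuous on $[0,\infty)$. Wherever both are continuous, and so for all but countably many $\eps>0$,
\[
L_n(\eps)=\eps+\alpha_n(\eps)+o(1).
\]
The lower bound is attained by adding Laplace noise to one real statistic.
\end{theorem}

\subsection{The Posteriors a Private Release Can Produce}

An adversary who learns that $\M(G)\in R$ has the posterior
\[
\nu_f(g)\propto\Pr_n(g)\,e^{f(g)},
\]
where $f(g)=\log\Pr(\M(g)\in R)$. Edge DP makes $f$ an $\eps$-Lipschitz function. Theorem~\ref{thm:main} follows from two lemmas about such posteriors. The first says that they never take $\Delta$ beyond its range on stable states.

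\begin{lemma}
\label{lem:upper}
For all $\eps\ge0$ and $\eta>0$ there is $c>0$ such that the following holds for all large $n$. Suppose $f:\G_n\to\R$ satisfies
\begin{equation}
\label{eq:admissible}
|f(g)-f(g')|\le\eps|g\triangle g'|+cn\quad\text{whenever all edges of $g\triangle g'$ share a vertex.}
\end{equation}
Then for every pair $\{i,j\}$,
\[
\nu_f\big(\Delta(G,i,j)\notin[D^-(\eps)-\eta,\ D^+(\eps)+\eta]\big)\le e^{-cn}.
\]
\end{lemma}

The second says that every stable state can be reached with a slightly larger budget. Put $N=n-2$ and take the secret edge to be $\{n-1,n\}$. Write $g=(x,y,z)$, where $x\in\G_N$ is the graph induced on $[N]$, $y\in(\{0,1\}^2)^N$ lists the edges from $[N]$ to the two endpoints, and $z$ is the secret bit. Write $\Delta(x,y)=\Delta(g,n-1,n)$.

\begin{lemma}
\label{lem:lower}
Let $0\le\eps'<\eps$ and $(W,q)\in\St_{\eps'}$. There are nonnegative $1$-Lipschitz statistics $A(x,y)$, one for each $n$, with the following property. For $z_0\in\{0,1\}$ and $f=-\eps(A(x,y)+|z-z_0|)$,
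\[
\|W_x-W\|_\square\to0\quad\text{and}\quad\Delta(x,y)\to D(W,q)\qquad\text{in $\nu_f$-probability.}
\]
\end{lemma}

\subsection{When Edge DP Protects Edges}

Many dense ERGMs look like Erd\H os--R\'enyi graphs in the limit. One might expect the independent-edge guarantee to return for them as $n$ grows. It never does.

\begin{corollary}
\label{cor:converse}
\leavevmode
\begin{enumerate}
\item[(a)] If $\beta_k\ne0$ for some $k\ge2$, then $\liminf_nL_n(\eps)>\eps$ for every $\eps>0$.
\item[(b)] If $D^+(0)=D^-(0)$, then $\limsup_nL_n(\eps)\to0$ as $\eps\downarrow0$. Otherwise, for every $\eps>0$,
\[
\liminf_nL_n(\eps)\ge\eps+\tfrac12\big(D^+(0)-D^-(0)\big).
\]
The first case can occur only if $F$ has a unique maximizer and that maximizer is constant.
\end{enumerate}
\end{corollary}

Part (a) is a converse, within the class \eqref{eq:model}, to the first statement of Theorem~\ref{thm:old}. Part (b) decides whether the leakage can be made arbitrarily small by lowering a budget that does not depend on $n$. It cannot, for example, in the edge--triangle model with a sufficiently negative triangle coefficient, whose maximizers are nonconstant \citep[Sections~6--7]{cd}.

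The slack in \eqref{eq:admissible} also gives results for approximate DP and node DP, two directions raised by \citet{hehir}.

\begin{corollary}
\label{cor:other}
Fix $\eps,\eta>0$. There is $c>0$ such that for all large $n$:
\begin{enumerate}
\item[(a)] Any level-$a$ test of an edge's absence against its presence, or the reverse, based on an $(\eps,\delta)$--edge DP release has power at most $e^{\eps+\alpha_n(0)+\eta}a+\delta+e^{-cn}$.
\item[(b)] Every $\eps$--node DP algorithm is $(\eps+\alpha_n(0)+\eta)$--Pufferfish.
\end{enumerate}
If $D^+(0)=D^-(0)$, then $\alpha_n(0)\to0$.
\end{corollary}

\subsection{Application to Star Models and Small Budgets}

Suppose $H_k$ is the star with $k$ edges. Then $T(W)=\int\tau(d_W(s))\,ds$, where $\tau(t)=\sum_k\beta_kt^k$ and $d_W(s)=\int W(s,s')\,ds'$. A concave $\tau$ penalizes unequal degrees. This includes all star models with $\beta_2,\dots,\beta_m\le0$.

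\begin{theorem}
\label{thm:star}
In a star model, suppose $\tau$ is concave on $[0,1]$, and put $\theta=\tau'/2$. For $\eps>0$, let $p,w_\pm,r_\pm\in(0,1)$ be the unique solutions of
\[
\logit p=2\theta(p),\qquad\logit w_\pm=2\theta(w_\pm)\pm\eps,\qquad\logit r_\pm=\theta(r_\pm)+\theta(w_\pm)\mp\eps .
\]
Then
\[
\lim_nL_n(\eps)=\eps+2\max\{\theta(r_+)-\theta(p),\ \theta(p)-\theta(r_-)\}\le4\eps .
\]
For $\tau(t)=B(t-t^2)$, this limit tends to $4\eps$ as $B\to\infty$.
\end{theorem}

In that last model, Theorem~\ref{thm:old} gives $\eps+B+o(1)$. The signs in the equations show what the worst release does. It is evidence that the secret edge is present, that its endpoints have few other edges, and that the rest of the graph has many.

For general subgraphs, the leakage at small budgets depends on three counts. Let $H_k$ have $e_k$ edges, $\mathrm{adj}_k$ unordered pairs of edges that share a vertex, $\mathrm{dis}_k$ unordered pairs of disjoint edges, and $\mathrm{tri}_k$ triangles.

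\begin{theorem}
\label{thm:slope}
Suppose there are $p\in(0,1)$ and $c_0>0$ such that
\begin{equation}
\label{eq:growth}
F(W)\le F(p)-c_0\|W-p\|_2^2\quad\text{for all graphons }W.
\end{equation}
Put $\sv=p(1-p)$ and
\[
\sa=\sv\sum_k\beta_k\,\mathrm{adj}_k\,p^{e_k-2},\qquad\sbb=2\sv\sum_k\beta_k\,\mathrm{dis}_k\,p^{e_k-2},\qquad\scc=3\sv^2\sum_k\beta_k\,\mathrm{tri}_k\,p^{e_k-3}.
\]
As $\eps\downarrow0$, both $\liminf_nL_n(\eps)$ and $\limsup_nL_n(\eps)$ equal $\kappa\eps+O(\eps^2)$, where
\[
\kappa=1+\left|\frac{2(1-p)\sa}{1-\sa}-\scc\right|+\left|\frac{2p\sa}{1-\sa}+\scc\right|+\frac{|2\sa^2+\sa\sbb+\sbb|}{(1-\sa)(1-2\sa-\sbb)} .
\]
Condition \eqref{eq:growth} holds, in particular, if $\sum_k|\beta_k|e_k(e_k-1)<4$.
\end{theorem}

\begin{example}
In the edge--triangle model with $\beta=(3/8,-1/2)$, we have $p=1/2$, $\sa=-3/16$, $\sbb=0$, and $\scc=-3/32$. Theorem~\ref{thm:old} gives $\eps+9/8+o(1)$. The true leakage for large $n$ is $\frac{284}{209}\eps+O(\eps^2)$, about $1.36\,\eps$.
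\end{example}

\section{Discussion and Open Questions}
\label{sec:discussion}

For dense ERGMs, an optimization over all private mechanisms reduces to a variational problem that does not involve $n$. Three limitations remain.

\textbf{Rare Outputs.} Like pure DP, Pufferfish is a worst case over outputs. By Corollary~\ref{cor:other}(a), leakage exceeding $\eps+\alpha_n(0)$ by a fixed amount occurs only on events that are exponentially unlikely under the adversary's prior. We have not determined the exact trade-off between power and level at exponentially small levels.

\textbf{Finite Networks.} The proof uses compactness and gives no rate, so Theorem~\ref{thm:main} does not certify a guarantee at a given $n$. At a jump of $D^\pm$ it gives only the two one-sided bounds.

\textbf{Sparse and Attributed Graphs.} Theorem~\ref{thm:old} applies to every ERGM, while our results need the dense scaling in \eqref{eq:model}. We leave models with node attributes open, as well as sparse models, where graphons no longer describe the network.

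\appendix
\section{Proofs}

Constants may depend on the model. We begin with standard facts.

\textbf{(F1)} The space of graphons is compact in the cut distance, that is, the cut norm minimized over measure-preserving relabelings. If graphs of growing order converge to $W$ in cut distance, they can be relabeled to converge to $W$ in cut norm \citep[Theorems~9.23 and~11.59]{lovasz}. For every $\beta$, $F$ attains its maximum \citep[Section~3]{cd}.

\textbf{(F2)} Given a graph $x$ and $\eta>0$, any vertex partition with $j$ classes has a refinement with at most $j4^{\lceil1/\eta^2\rceil}$ classes such that averaging $W_x$ over pairs of classes changes it by at most $\eta$ in cut norm. This is the weak regularity lemma \citep[Chapter~9]{lovasz}.

\textbf{(F3)} As functions of $W$, the quantities $T(W)$, $T_W(q)$ and $D(W,q)$ are $C$-Lipschitz in cut norm, uniformly in $q$. To see this, replace one factor $W(s_b,s_{b'})$ at a time. With the other variables fixed, the remaining factors split into a $[0,1]$-valued function of $s_b$ times one of $s_{b'}$.

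\textbf{(F4)} Profiles form a compact metrizable space in the weak topology of $L^2$. The maps $T_W$ and $D(W,\cdot)$ are continuous on it, since in each term the factors involving $q$ have distinct variables. $\Ent$ is concave and $L^1$-continuous, hence weakly upper semicontinuous. So $T_W+\Ent$ attains its maximum, also after adding a continuous linear functional. With (F1), this gives $\St_0\ne\emptyset$.

\textbf{(F5)} Let $q_y$ be the profile equal to the point mass at $y_i$ on $((i-1)/N,i/N]$. Sorting homomorphisms by the number of vertices they send to $\{n-1,n\}$ gives, uniformly,
\begin{gather*}
\Ham(x,y,z)=\Ham(x,0,0)+N\,T_{W_x}(q_y)+O(1)=\tbinom N2T(W_x)+O(n),\\
\Delta(x,y)=D(W_x,q_y)+O(1/n).
\end{gather*}

\textbf{(F6)} If $X$ has independent edges, then $\Ex\,T(W_X)=T(\Ex W_X)+O(1/N)$. If the pairs $Y_i$ are independent, then $\Ex\,T_W(q_Y)=T_W(\Ex q_Y)+O(1/N)$. Indeed, the factors in each integrand are independent unless two variables fall in the same interval $((i-1)/N,i/N]$.

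\subsection*{Unstable states are unlikely}

The next lemma covers two cases. In the first, the fields are graphons with the cut norm, $\En=T$, and there are $M=\binom N2$ sites. In the second, the fields are profiles with the weak topology, $\En=T_W$ for a fixed $W$, and there are $M=N$ sites. In both, $u_x$ is the field of a configuration $x\in S^M$.

\begin{lemma}
\label{lem:edit}
If $u$ is not $\eps$--stable for $\En$, there are $\gamma>0$ and an open neighborhood $\mathcal U$ of $u$ such that the following holds for all large $N$. Every positive distribution $\nu$ on $S^M$ with
\begin{equation}
\label{eq:ratio}
\log\frac{\nu(x')}{\nu(x)}\ge M\big[\En(u_{x'})-\En(u_x)\big]-\eps|x-x'|-\gamma M\quad\text{for all }x,x'
\end{equation}
satisfies $\nu(u_x\in\mathcal U)\le e^{-\gamma M}$. The same is then true for any smaller $\gamma>0$.
\end{lemma}

\begin{proof}
Choose $u'$ violating the stability inequality, and call the excess $4\gamma$. For small $t>0$, choose fields $\pi,\pi'$ that are constant on the cells of a uniform grid, have all probabilities at least $t$, and lie within $O(t)$ of $u,u'$ in $L^1$. On each cell, write an optimal coupling of $\pi$ and $\pi'$ as $\pi(\xi)K(\xi,\zeta)$, with $K$ a Markov kernel. In the graphon case, use the same kernel on mirror-image cells. For any field $v$, let $vK$ be the result of applying $K$ pointwise, and put
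\[
\Gamma(v)=\En(vK)-\En(v)+\int_\Omega\sum_{\xi,\zeta}v(\xi)K(\xi,\zeta)\Big[\log\frac{\pi(\xi)}{\pi'(\zeta)}-\eps|\xi-\zeta|\Big]d\omega .
\]
Since $\pi K=\pi'$,
\[
\Gamma(\pi)=\En(\pi')+\Ent(\pi')-\En(\pi)-\Ent(\pi)-\eps\,\sd(\pi,\pi')\to4\gamma\quad\text{as }t\to0 .
\]
The energy is Lipschitz in $L^1$ and the bracket is $O(\log(1/t))$, so $|\Gamma(u)-\Gamma(\pi)|=O(t\log(1/t))$. Fix $t$ with $\Gamma(u)>3\gamma$. Multiplication by a fixed step function is continuous in both topologies. By (F3) and (F4), $\mathcal U=\{\Gamma>3\gamma\}$ is therefore open.

Give each site the $\pi,\pi',K$ found at its location, $(i/N,j/N)$ or $i/N$. Use the same letters for the products over sites. Then $\sum_x\pi(x)K(x,x')=\pi'(x')$, and Jensen's inequality gives
\[
1=\sum_x\nu(x)\sum_{x'}K(x,x')\frac{\nu(x')\pi(x)}{\nu(x)\pi'(x')}
\ge\sum_x\nu(x)\exp\Big(\sum_{x'}K(x,x')\log\frac{\nu(x')\pi(x)}{\nu(x)\pi'(x')}\Big).
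\]
Under $K(x,\cdot)$ the sites are independent. The diagonal and the site cells that meet a grid boundary have total measure $O(1/N)$. By \eqref{eq:ratio} and (F6), the exponent is at least $M[\Gamma(u_x)-\gamma-O(1/N)]$. For large $N$ this exceeds $\gamma M$ whenever $u_x\in\mathcal U$, and the claim follows.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:upper}}

Both $\Pr_n$ and condition \eqref{eq:admissible} are invariant under relabeling, so take $\{i,j\}=\{n-1,n\}$. We assign positive numbers $\gamma_W,\rho_W$ to each graphon $W$.

If $W$ is not $\eps$--stable, take $\gamma_W$ from Lemma~\ref{lem:edit}. Choose $\rho_W$ so that the neighborhood given there contains the cut-norm ball of radius $\rho_W$ about $W$.

If $W$ is $\eps$--stable, consider the compact set
\[
\mathcal C_W=\{q:\ D(W,q)\notin(D^-(\eps)-\eta/2,\ D^+(\eps)+\eta/2)\}.
\]
None of its members is $\eps$--stable for $T_W$. Cover it by finitely many neighborhoods from Lemma~\ref{lem:edit}, and let $\gamma_W$ be the least of their constants (or $1$ if $\mathcal C_W$ is empty). Choose $\rho_W$ with $C\rho_W\le\min(\eta,\gamma_W)/4$, for the $C$ of (F3).

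By the relabeling statement in (F1), each $W$ has a cut-distance neighborhood in which every large graph can be relabeled to lie within $\rho_W$ of $W$ in cut norm. Otherwise a sequence of counterexamples would contradict that statement. By compactness, there is a finite set $\mathcal W$ such that every large $x$ has a relabeling within $\rho_W$ of some $W\in\mathcal W$. Say that $x$ is \emph{near} that $W$. Put $c=\min_{W\in\mathcal W}\gamma_W/8$.

Let $W\in\mathcal W$ be unstable. Changing one vertex at a time in \eqref{eq:admissible} gives $|f(g)-f(g')|\le\eps|g\triangle g'|+cn^2$ for all $g,g'$. By (F5), for each $(y,z)$ the ratio $\nu_f(x',y,z)/\nu_f(x,y,z)$ obeys \eqref{eq:ratio} with $\gamma_W$. Summing over $(y,z)$, so does the marginal law of $x$. The same holds after any fixed relabeling. Hence $x$ is near $W$ with probability at most $N!\,e^{-\gamma_W\binom N2}$.

Now let $W\in\mathcal W$ be stable, and condition on an $x$ near $W$. Relabel $[N]$ so that $\|W_x-W\|_\square\le\rho_W$. By (F3), (F5) and \eqref{eq:admissible},
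\[
\log\frac{\nu_f(y'\mid x)}{\nu_f(y\mid x)}\ge N\big[T_W(q_{y'})-T_W(q_y)\big]-\eps|y-y'|-2C\rho_WN-2cn-O(1).
\]
For large $n$ this implies \eqref{eq:ratio} with $\gamma_W$. So $\nu_f(q_y\in\mathcal C_W\mid x)=O(e^{-\gamma_WN})$, uniformly in $x$ and $f$. Also $|\Delta(x,y)-D(W,q_y)|\le\eta/4+O(1/n)$. Thus $\Delta(x,y)$ lies in the required interval unless $q_y\in\mathcal C_W$.

The total exceptional probability is $O(e^{-8cN})$, which is at most $e^{-cn}$ for large $n$. \qed

\subsection*{Proof of Lemma~\ref{lem:lower}}

Let $M=\binom N2$, $k=\lfloor N^{1/2}\rfloor$ and $j=\lfloor N^{1/4}\rfloor$. Let $\mathcal P_0$ divide $[N]$ into $j$ consecutive intervals of nearly equal length.

\emph{The statistic.} For a vertex pair $e$, let $w_e$ be the average of $W$ over the cell of $e$. A \emph{block} of a vertex partition is the set of pairs joining two given classes, possibly equal. For $I\in\mathcal P_0$, let $q_I$ be the average of $q$ over the cells of $I$, and let $\hat y_I$ be the empirical distribution of $(y_i)_{i\in I}$. Put $A=A_1+A_2$, where
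\[
A_1(x)=\max_{|\mathcal P|\le k}\ \sum_{\text{blocks $B$ of }\mathcal P}\Big|\sum_{e\in B}(x_e-w_e)\Big|,\qquad A_2(y)=\sum_{I\in\mathcal P_0}|I|\,\mathsf w(\hat y_I,q_I).
\]
Each is $1$-Lipschitz, and they depend on disjoint sets of edges. So $A$ is $1$-Lipschitz.

\emph{The graph $x$.} By (F5) and $A_2\le2N$, the marginal law of $x$ is proportional, up to factors $e^{O(n)}$, to the weight $\exp(MT(W_x)-\eps A_1(x))$.

Let $X$ have independent edges with means $w_e$. Then $A_1(X)$ is a maximum of at most $k^N2^{k^2}$ sums $\sum_e\pm(X_e-w_e)$. Hoeffding's inequality gives $\Ex A_1(X)=O(\sqrt{MN\log N})=o(M)$. Also $W_w\to W$ in $L^1$. Jensen's inequality under the law of $X$, together with (F6), shows that the total weight is at least
\begin{equation}
\label{eq:total}
\exp\Big(M\,\Ex T(W_X)-\eps\,\Ex A_1(X)+\sum_eh(w_e)\Big)=\exp\big(M[F(W)-o(1)]\big).
\end{equation}

For each $x$, use (F2) to choose a refinement $\mathcal P$ of $\mathcal P_0$ with at most $k$ classes and $\|W_x-W_{\bar x}\|_\square=o(1)$, uniformly in $x$. Bars denote block averages. We also have $\|W_{\bar w}-W\|_1=o(1)$ uniformly in $\mathcal P$. This is clear for continuous $W$, since every class lies in a short interval. It extends to all $W$ because averaging contracts $L^1$. Therefore
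\[
A_1(x)\ge\sum_e|\bar x_e-\bar w_e|\ge M\big(\|W_{\bar x}-W\|_1-o(1)\big).
\]
There are at most $k^N(M+1)^{k^2}=e^{o(M)}$ pairs $(\mathcal P,\bar x)$. Each comes from at most $\exp\sum_eh(\bar x_e)$ graphs. By (F3) and stability, the logarithm of the combined weight of these graphs, divided by $M$, is at most
\[
F(W_{\bar x})-\eps\|W_{\bar x}-W\|_1+o(1)\le F(W)-(\eps-\eps')\|W_{\bar x}-W\|_1+o(1).
\]
Comparing with \eqref{eq:total} gives $\|W_{\bar x}-W\|_1\to0$ in probability. Hence for some sequence $\eta_n\to0$, we have $\|W_x-W\|_\square\le\eta_n$ with probability tending to one.

\emph{The edges $y$.} Condition on such an $x$. Uniformly in $x$, the law of $y$ is proportional, up to factors $e^{o(N)}$, to the weight $\exp(NT_W(q_y)-\eps A_2(y))$. Put $\Phi=T_W+\Ent$.

Draw $Y_i\sim q_I$ independently for $i\in I$. Then $\Ex A_2(Y)=O(\sum_I\sqrt{|I|})=o(N)$, and $\Ex q_Y\to q$ in $L^1$. As in \eqref{eq:total}, the total weight is at least $\exp(N[\Phi(q)-o(1)])$.

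Let $\hat q$ be the step profile with values $\hat y_I$. Then $A_2(y)=N(\sd(\hat q,q)+o(1))$. The integral of $q_y-\hat q$ against any fixed continuous function tends to zero uniformly in $y$. By uniform continuity on the compact space of (F4), replacing $q_y$ by $\hat q$ changes $T_W$ and $D(W,\cdot)$ by $o(1)$. There are at most $(N+1)^{4j}=e^{o(N)}$ possible $\hat q$. Each comes from at most $e^{N\Ent(\hat q)}$ strings. The logarithm of their combined weight, divided by $N$, is at most
\[
\Phi(\hat q)-\eps\,\sd(\hat q,q)+o(1)\le\Phi(q)-(\eps-\eps')\,\sd(\hat q,q)+o(1).
\]
So $\sd(\hat q,q)\to0$ in probability. By (F3) and (F5), $\Delta(x,y)\to D(W,q)$. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}

Let $\M$ be $\eps$--edge DP and let $R$ have positive probability. Then $f(g)=\log\Pr(\M(g)\in R)$ is finite and $\eps$-Lipschitz. Bayes' rule gives
\begin{gather}
\log\frac{\Pr_n(\M(G)\in R\mid z=1)}{\Pr_n(\M(G)\in R\mid z=0)}=\logit\nu_f(z=1)-\lambda_n,\label{eq:bayes}\\
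\nu_f(z=1)=\Ex_{\nu_f}\,\sigma\big(\Delta(x,y)+f(x,y,1)-f(x,y,0)\big).\label{eq:post}
\end{gather}
By Lemma~\ref{lem:upper} and \eqref{eq:post}, uniformly in $f$,
\[
\sigma(D^-(\eps)-\eta-\eps)-e^{-cn}\le\nu_f(z=1)\le\sigma(D^+(\eps)+\eta+\eps)+e^{-cn}.
\]
Since $\eta$ is arbitrary, \eqref{eq:bayes} gives the upper bound.

For the lower bound, take $\eps'<\eps$, $(W,q)\in\St_{\eps'}$, and $A,f$ as in Lemma~\ref{lem:lower}. The mechanism
\[
\M(g)=A(x,y)+|z-z_0|+\mathrm{Laplace}(1/\eps)
\]
is $\eps$--edge DP, and $\Pr(\M(g)\le0)=\frac12e^{f(g)}$. By \eqref{eq:post}, $\logit\nu_f(z=1)$ tends to $D(W,q)+\eps$ if $z_0=1$, and to $D(W,q)-\eps$ if $z_0=0$. Hence $L_n(\eps)\ge\eps+|D(W,q)-\lambda_n|-o(1)$. Apply this to two pairs whose values of $D$ are arbitrarily close to $D^+(\eps-)$ and $D^-(\eps-)$.

Monotonicity of $D^\pm$ is immediate. For right-continuity, fix $\eps\ge0$ and $\eta>0$, and take $c$ from Lemma~\ref{lem:upper}. Every $(\eps+c)$-Lipschitz function satisfies \eqref{eq:admissible}. Apply Lemma~\ref{lem:lower} with budget $\eps+c$ to any $(W,q)\in\St_{\eps+c/2}$. The two lemmas together force $D^-(\eps)-\eta\le D(W,q)\le D^+(\eps)+\eta$. \qed

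\subsection*{First-order conditions}

The energies $T$ and $T_W$ are polynomials in the bitwise means of a field. Let $\nabla\En(u)$ be the $L^2$ gradient with respect to these means. It is a symmetric scalar function for graphons and has two coordinates for profiles. It is uniformly bounded. It is also Lipschitz in $u$ and $W$, both in $L^\infty$ and in $L^2$, as one sees by replacing one factor at a time. The next lemma extends the Euler--Lagrange equation of \citet[Theorem~6.1]{cd}.

\begin{lemma}
\label{lem:first}
If $u$ is $\eps$--stable for $\En$, then for almost every $\omega$,
\begin{equation}
\label{eq:first}
u(\omega)(\xi)\propto\exp\big(\nabla\En(u)(\omega)\cdot\xi+\phi_\omega(\xi)\big),
\end{equation}
where $\phi_\omega$ is $\eps$-Lipschitz on $S$ and $\phi_\omega(0)=0$. Conversely, for any one such function $\phi$, every maximizer of $\En(u)+\Ent(u)+\int\Ex_{u(\omega)}\phi$ is $\eps$--stable and satisfies \eqref{eq:first} with $\phi_\omega=\phi$.
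\end{lemma}

\begin{proof}
Fix $\xi,\zeta\in S$ at distance one. Let $B$ be any set, symmetric in the graphon case, on which $u(\xi)$ is bounded below by a positive constant. On $B$, move mass $t$ from $\xi$ to $\zeta$. This moves $u$ a distance at most $t|B|$. Divide the stability inequality by $t$ and let $t\downarrow0$. Concavity of entropy and monotone convergence give
\[
\int_B\Big[\log\frac{u(\xi)}{u(\zeta)}-\nabla\En(u)\cdot(\xi-\zeta)\Big]\le\eps|B| .
\]
So the bracket is at most $\eps$ almost everywhere on $\{u(\xi)>0\}$. Since the cube $S$ is connected, all entries of $u$ are positive and \eqref{eq:first} follows. For the converse, the added term is $\eps$-Lipschitz for $\sd$, which gives stability. The same variation applied to the modified objective gives $\phi_\omega=\phi$.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:converse}}

For every $\eps'<\eps$, Theorem~\ref{thm:main} gives
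\begin{equation}
\label{eq:gap}
\liminf_nL_n(\eps)\ge\eps+\tfrac12\big(D^+(\eps')-D^-(\eps')\big).
\end{equation}

(a) Fix $\eps'\in(0,\eps)$ and $(W_0,q_0)\in\St_0$. We first show that every $(W,q)$ within a small $L^\infty$ distance $\delta$ of $(W_0,q_0)$ lies in $\St_{\eps'}$.

Let $(u_0,\En_0,u,\En)$ be either $(W_0,T,W,T)$ or $(q_0,T_{W_0},q,T_W)$. By Lemma~\ref{lem:first}, all probabilities in $u_0$ are at least some $\mu>0$. Choose a smooth $[0,1]$-valued function $\chi$ on the probability simplex that equals $1$ when all entries are at least $\mu/2$, and $0$ when some entry is at most $\mu/4$. For $\delta<\mu/8$, the pointwise map
\[
\Lambda v=v+\chi(v)(u_0-u)
\]
sends fields to fields, and $\Lambda u=u_0$. It differs from the identity by $O(\delta)$, and so does its Jacobian. The function $h(v)-h(\Lambda v)$ vanishes near the boundary of the simplex and has gradient $O(\delta)$ elsewhere. Also $\|\nabla\En(v)-\nabla\En_0(\Lambda v)\|_\infty=O(\delta)$. Differentiating along segments shows that
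\[
\Theta(v)=(\En+\Ent)(v)-(\En_0+\Ent)(\Lambda v)
\]
is $O(\delta)$-Lipschitz in $L^1$, and hence in $\sd$. Since $u_0$ maximizes $\En_0+\Ent$,
\[
(\En+\Ent)(v)-(\En+\Ent)(u)\le\Theta(v)-\Theta(u)\le O(\delta)\,\sd(u,v).
\]
So $u$ is $\eps'$--stable once $\delta$ is small.

Suppose now that $D^+(\eps')=D^-(\eps')=\lambda$. Along any segment starting at $(W_0,q_0)$, the function $D$ is a polynomial that equals $\lambda$ on an initial interval. So $D\equiv\lambda$. By (F5) and symmetry, $\Delta(g,i,j)=\lambda+O(1/n)$ for all $g,i,j$. Adding edges one at a time gives $\Ham(g)=\lambda|g|+O(n)$. Every graphon is a limit of graphs, so $T=\lambda\,t(H_1,\cdot)$.

The densities of distinct connected graphs with at least one edge are algebraically independent \citep{els}. The $t(H_k,\cdot)$ are distinct monomials in these, so they are linearly independent. Hence $\beta_k=0$ for all $k\ge2$, contrary to assumption. Thus $D^+(\eps')>D^-(\eps')$, and \eqref{eq:gap} proves (a).

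(b) The lower bound is \eqref{eq:gap} with $\eps'=0$. Suppose $D^+(0)=D^-(0)=\lambda$. Lemma~\ref{lem:upper} and \eqref{eq:post} with $f=0$ give $\lambda_n\to\lambda$. Right-continuity of $D^\pm$ then gives $\limsup_nL_n(\eps)\to0$.

In this case let $W$ be any maximizer of $F$, and choose $q$ with $(W,q)\in\St_0$. For $\eps>0$, take $f$ from Lemma~\ref{lem:lower}. Then $\Ex_{\nu_f}W_x\to W$ in cut norm. By the proof of Theorem~\ref{thm:main}, every edge has $\nu_f$-probability between $\sigma(D^-(\eps)-\eps)-o(1)$ and $\sigma(D^+(\eps)+\eps)+o(1)$. These bounds pass to $W$ almost everywhere. Letting $\eps\downarrow0$ gives $W=\sigma(\lambda)$. \qed

\subsection*{Proof of Corollary~\ref{cor:other}}

(a) We have $\Pr_n(x,y\mid z=1)=e^{\Delta(x,y)-\lambda_n}\Pr_n(x,y\mid z=0)$. Apply Lemma~\ref{lem:upper} with budget $0$ and $f=0$. It gives $|\Delta-\lambda_n|\le\alpha_n(0)+\eta$ outside a set of $(x,y)$ of exponentially small probability. Since $\lambda_n$ is bounded, that set has probability at most $e^{-cn}$ under either value of $z$, after decreasing $c$. For every other $(x,y)$, the rejection probability at $(x,y,1)$ is at most $e^\eps$ times that at $(x,y,0)$, plus $\delta$. Averaging gives the bound. The reverse test is symmetric.

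(b) For an $\eps$--node DP algorithm and large $n$, the log-likelihood $f$ satisfies \eqref{eq:admissible} with budget $0$. It also satisfies $|f(x,y,1)-f(x,y,0)|\le\eps$. Apply Lemma~\ref{lem:upper} with $\eta/2$, and then \eqref{eq:post} and \eqref{eq:bayes}.

The last assertion follows from $\lambda_n\to D^\pm(0)$, shown in the previous proof. \qed

\subsection*{Proof of Theorem~\ref{thm:star}}

Since $\theta$ is nonincreasing, the equations have unique solutions, and these are continuous in $\eps\ge0$. In a star model,
\begin{gather*}
\nabla T(W)(s,s')=\theta(d_W(s))+\theta(d_W(s')),\\
\Psi(W,r)=\tfrac12\tau\big({\textstyle\int r}\big)+{\textstyle\int}\theta(d_W)\,r,\qquad D(W,q)=\theta\big({\textstyle\int q^1}\big)+\theta\big({\textstyle\int q^2}\big).
\end{gather*}
We show that $D^+(\eps)=2\theta(r_+)$. Reversing the signs of $\eps$ and the inequalities gives $D^-(\eps)=2\theta(r_-)$.

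Both $T$ and $T_W$ are concave. The constant $w_+$ is a critical point, and hence a maximizer, of $F(W)+\eps\int W$. The profile with two independent Bernoulli$(r_+)$ bits likewise maximizes $T_{w_+}(q)+\Ent(q)-\eps\int(q^1+q^2)$. By Lemma~\ref{lem:first} this pair lies in $\St_\eps$, so $D^+(\eps)\ge2\theta(r_+)$.

Conversely, let $(W,q)\in\St_\eps$, and put $\psi(t)=\int\sigma(t+\theta(d_W(s)))\,ds$. Let $\underline d\le\overline d$ be the unique solutions of
\[
\underline d=\psi(\theta(\underline d)-\eps),\qquad\overline d=\psi(\theta(\overline d)+\eps).
\]
Integrating \eqref{eq:first} for $W$ gives $d_W\le\psi(\theta(d_W)+\eps)$, so $d_W\le\overline d$ almost everywhere. For $q$, \eqref{eq:first} bounds the conditional probability of each bit given the other, and hence its marginal. Integrating gives $\int q^i\ge\psi(\theta(\int q^i)-\eps)$, so $\int q^i\ge\underline d$.

From $d_W\le\overline d$ we get $\overline d\ge\sigma(2\theta(\overline d)+\eps)$, and so $\overline d\ge w_+$. Jensen's inequality gives $0<\psi'\le\psi(1-\psi)$. Thus $\logit\psi$ is strictly increasing with slope at most one, and
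\[
\logit\overline d-\logit\underline d\le\theta(\overline d)-\theta(\underline d)+2\eps .
\]
In terms of the increasing function $\varphi=\logit-\theta$, this gives
\[
\varphi(\underline d)\ge\varphi(\overline d)-2\eps\ge\varphi(w_+)-2\eps=\varphi(r_+).
\]
So $\int q^i\ge r_+$ and $D(W,q)\le2\theta(r_+)$.

At $\eps=0$ we get $D^\pm(0)=2\theta(p)$, so $\lambda_n\to2\theta(p)$. The formula for the limit now follows from Theorem~\ref{thm:main}. The defining equations give $r_+\le p\le w_+$ and
\begin{align*}
2[\theta(p)-\theta(w_+)]&=\eps-(\logit w_+-\logit p)\le\eps,\\
\theta(r_+)-\theta(p)&=\eps+[\theta(p)-\theta(w_+)]-(\logit p-\logit r_+)\le3\eps/2 .
\end{align*}
The other sign is symmetric, which proves the bound $4\eps$. For $\theta(t)=B(\frac12-t)$, these inequalities force $w_+,r_+\to p=\frac12$ as $B\to\infty$. The logit differences then vanish, and both inequalities become equalities in the limit. \qed

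\subsection*{Proof of Theorem~\ref{thm:slope}}

Let $q_0$ be the profile with two independent Bernoulli$(p)$ bits, and put $\lambda=\logit p$. Lemma~\ref{lem:first} gives $\nabla T(p)=\sum_k\beta_ke_kp^{e_k-1}=\lambda$. Both coordinates of $\nabla T_p(q_0)$ equal the same sum.

\emph{Stable pairs are close to $(p,q_0)$.} Given $r:[0,1]\to[0,1]$, modify the constant graphon $p$ by joining a set of measure $t$ to its complement according to a rescaled copy of $r$. Comparing the terms of order $t$ in \eqref{eq:growth} gives
\begin{equation}
\label{eq:rowgrowth}
\Psi(p,r)+{\textstyle\int}h(r)\le\Psi(p,p)+h(p)-c_0\|r-p\|_2^2 .
\end{equation}
Taking second derivatives along constants in \eqref{eq:growth} and \eqref{eq:rowgrowth} shows that $1-2\sa-\sbb>0$ and $1-\sa>0$.

The entropy of $q(s)$ is the sum of its two marginal entropies minus their mutual information. So \eqref{eq:rowgrowth} and Pinsker's inequality give, for some $c_1>0$,
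\[
(T_p+\Ent)(q)\le(T_p+\Ent)(q_0)-c_1\|q-q_0\|_2^2 .
\]
Let $(W,q)\in\St_\eps$. Testing the stability of $W$ against $p$ gives $\|W-p\|_2\le\eps/c_0$. Expanding the products and using Cauchy--Schwarz,
\[
|T_W(q)-T_W(q_0)-T_p(q)+T_p(q_0)|=O(\|W-p\|_2\,\|q-q_0\|_2).
\]
Testing the stability of $q$ against $q_0$ now gives $\|q-q_0\|_2=O(\eps)$.

\emph{Linearization.} Put
\[
U=\frac1\sv\int(W-p),\qquad U_i=\frac1\sv\int(q^i-p),\qquad Z=\frac1{\sv^2}\int\Ex_{q(s)}(\xi_1-p)(\xi_2-p)\,ds .
\]
Then $\int(q^{\{1,2\}}-p^2)=\sv^2Z+p\sv(U_1+U_2)$. Expand each product about $(p,q_0)$. By Cauchy--Schwarz, a term with two or more deviations is $O(\eps^2)$. Writing $\approx$ for equality up to $O(\eps^2)$ and counting the linear terms,
\begin{align*}
{\textstyle\int}\nabla T(W)&\approx\lambda+(2\sa+\sbb)U,\\
{\textstyle\int}\nabla_iT_W(q)&\approx\lambda+\sa U_i+(\sa+\sbb)U,\\
D(W,q)&\approx\lambda+\sa(U_1+U_2)+\sbb U+\scc Z .
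\end{align*}
Let $\gamma_0$ be the average of $\phi_\omega(1)$ in \eqref{eq:first} for $W$. Let $\bar\phi$ be the average of $\phi_\omega$ for $q$, and put
\[
\gamma_1=\tfrac12\big(\bar\phi(10)+\bar\phi(01)\big),\qquad\gamma_2=\bar\phi(11)-\gamma_1 .
\]
All three numbers lie in $[-\eps,\eps]$. Under independent Bernoulli$(p)$ bits,
\[
\mathrm{Cov}(\xi_1+\xi_2,\bar\phi)=2\sv\big((1-p)\gamma_1+p\gamma_2\big),\qquad\mathrm{Cov}\big((\xi_1-p)(\xi_2-p),\bar\phi\big)=\sv^2(\gamma_2-\gamma_1).
\]
The gradients differ from $\lambda$ by $O(\eps)$ in $L^2$. The probabilities in \eqref{eq:first} have bounded second derivatives as functions of the exponents. Taylor expansion and integration therefore give
\begin{align*}
U&\approx(2\sa+\sbb)U+\gamma_0,\\
U_1+U_2&\approx\sa(U_1+U_2)+2(\sa+\sbb)U+2(1-p)\gamma_1+2p\gamma_2,\\
Z&\approx\gamma_2-\gamma_1 .
\end{align*}
Solving these equations, uniformly over $\St_\eps$,
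\[
D(W,q)-\lambda\approx\frac{2\sa^2+\sa\sbb+\sbb}{(1-\sa)(1-2\sa-\sbb)}\,\gamma_0+\Big(\frac{2(1-p)\sa}{1-\sa}-\scc\Big)\gamma_1+\Big(\frac{2p\sa}{1-\sa}+\scc\Big)\gamma_2 .
\]
Every triple in $[-\eps,\eps]^3$ occurs. Use the converse part of Lemma~\ref{lem:first} with $\phi(1)=\gamma_0$ for $W$, and then with $\phi(10)=\phi(01)=\gamma_1$ and $\phi(11)=\gamma_1+\gamma_2$ for $q$. The maximizers exist by (F1) and (F4). Hence $D^\pm(\eps)=\lambda\pm(\kappa-1)\eps+O(\eps^2)$. In particular $D^\pm(0)=\lambda$, so $\lambda_n\to\lambda$, and Theorem~\ref{thm:main} gives the expansion.

\emph{The sufficient condition.} The second derivative of $T$ in a direction $V$ is at most $\sum_k|\beta_k|e_k(e_k-1)\|V\|_2^2$, while binary entropy has $h''\le-4$. If the sum is below $4$, then $F$ is strongly concave in $L^2$. Its unique maximizer is invariant under relabeling, hence constant, and \eqref{eq:growth} follows. \qed

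\end{document}
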